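# Strong Consistency without a Computational Gap in Growing Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study community detection in a single network that grows. Nodes arrive one at a time, each forms a bounded expected number of links according to a stochastic block model (SBM), and links are never removed. For any number of communities with equal expected degrees, we show that the reconstruction threshold of an associated tree is the sharp threshold for uniform strong consistency. Above it, an $O(n\log n)$ algorithm eventually classifies every node correctly, almost surely, although the average degree stays bounded. Except at countably many signal strengths, the algorithm also comes arbitrarily close to the best accuracy of any estimator. The information–computation gap conjectured for the static SBM is therefore absent. We compute the threshold for two symmetric communities, and show that with many communities it lies below the Kesten–Stigum bound by a factor that can be arbitrarily large. Under uniform attachment we find the exact exponent of the number of early nodes that can be classified without a single error.

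## 1 Introduction

The stochastic block model is the standard framework for the theory of community detection; see Abbe (2018) for a survey. A central goal, going back to Bickel and Chen (2009), is strong consistency: in large samples no node should be misclassified. Su, Wang and Zhang (2020) prove that spectral clustering has this property almost surely once the expected degrees exceed a large multiple of $\log n$. Logarithmic degrees are necessary in general (Abbe and Sandon, 2015; Abbe, Bandeira and Hall, 2016).

With bounded degrees only partial recovery is possible, and the theory is incomplete. For two symmetric communities, one can beat random guessing exactly above the Kesten–Stigum (KS) bound (Massoulié, 2014; Mossel, Neeman and Sly, 2015, 2018). Efficient methods reach this bound for any number of communities (Abbe and Sandon, 2018; Dong and McKenzie, 2026). With sufficiently many communities, exhaustive search succeeds below it (Banks et al., 2016; Abbe and Sandon, 2018). For a fixed number of communities, no polynomial-time method is believed to do so (Decelle et al., 2011). The best accuracy is bounded above by that of a reconstruction problem on a tree. This bound is attained for two symmetric communities (Mossel, Neeman and Sly, 2016; Yu and Polyanskiy, 2023) and at high signal strength (Gu and Polyanskiy, 2023), but not in general.

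Our starting point is the almost sure formulation of Su, Wang and Zhang (2020). It suggests one network observed as it grows. Sparse SBMs of different sizes are not nested, however, because the probability of a link between two given nodes falls with $n$. We ask what happens when the graphs are nested. In the simplest case, node $j$ links on arrival to each earlier node with probability proportional to $1/j$, and the links persist.

We show that growth removes both the logarithmic-degree requirement and the computational barrier. Let $\theta$ be the signal strength and $\theta_*$ the reconstruction threshold of the local limit of the network.

* If $\theta>\theta_*$, an $O(n\log n)$ algorithm is strongly consistent, uniformly over the nodes. Almost surely, for all large $n$, it makes no error on the first $n^\alpha$ nodes, for every $\alpha$ below an explicit exponent. For all but countably many $\theta$, its overall accuracy is within any prescribed tolerance of the tree bound.
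* If $\theta<\theta_*$, no estimator is uniformly strongly consistent, whatever its running time.
* In the planted partition model, $\theta_*=\kappa^{-1/2}$ for two communities, where $\kappa$ is an explicit integral. This is the KS bound of the model. As the number of communities increases, $\theta_*$ tends to $\kappa^{-1}$.

Our paper is related to three lines of work. First, without communities the model is the uniformly grown random graph and its extensions to homogeneous kernels (Shepp, 1989; Durrett and Kesten, 1990; Bollobás, Janson and Riordan, 2007). The constant $\kappa$ comes from that literature, where it governs connectivity.

Second, communities have been studied in other growth models. Hajek and Sankagiri (2019) analyze classifiers based on degree growth under preferential attachment and derive a message passing algorithm. Ben-Hamou and Velona (2025) consider recursive trees. Wang and Xu (2026) recover the labels of early nodes in a model built on one growing tree per community. In our model the degree of a node carries no information about its label. To our knowledge, neither a sharp threshold nor the absence of a computational gap has been shown for such a network.

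Third, the mechanism behind our algorithm is threshold saturation in spatially coupled systems, where a decoding wave spreads from a known seed (Kudekar, Richardson and Urbanke, 2011; Krzakala et al., 2012). We also take the use of channel degradation from coding theory. In those works the coupling and the seed are designed, and the number of iterations is fixed as the size grows. Here growth supplies the coupling, no label is known, and the wave must be followed for order $\log n$ steps, beyond the radius at which the graph looks like a tree. Section 4 explains how we control the errors over this range.

Section 2 presents the model, the estimator and the main theorems. Section 3 gives explicit thresholds and rates. Section 4 outlines the proof and Section 5 concludes. All proofs are in the appendices.

*Notation.* We write $[K]=\{1,\dots,K\}$ and $\iota$ for the vector of ones. A *channel* $W$ is a Markov kernel from $[K]$ to a standard Borel space, and the laws $W(a,\cdot)$ are its rows. The channel that reveals its input is $I$. We use $\|\cdot\|$ for total variation distance, maximized over rows for channels and over components for tuples of channels. We write $W\succeq_\eta W'$ if $\|WQ-W'\|\le\eta$ for some Markov kernel $Q$, and $W\succeq W'$ if this holds with $\eta=0$. Errors add along chains of such relations. Constants $C$ may depend on the model and the tuning constants, but not on $n$.

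## 2 Strong consistency in growing networks

### 2.1 Basic setup

The nodes are $1,2,\dots$, in order of arrival. Their labels $g_i\in[K]$ are independent with law $\pi$, where $K\ge2$ is fixed. Given the labels, the links $A_{ij}=A_{ji}$, $i<j$, are independent, and
$$
\mathbb P(A_{ij}=1\mid g)=\min\{1,\;h(i,j)B^\theta_{g_ig_j}\},\qquad B^\theta=\theta B+(1-\theta)\iota\iota^T,\qquad 0<\theta<1 .
$$
At time $n$ we observe the graph $G_n$ on $[n]$, including the order of arrival. The parameters are known, and no label is observed.

**Assumption 1.** All $\pi_a$ are positive. The matrix $B$ is symmetric and nonnegative, and $\sum_b\pi_bB_{ab}=1$ for every $a$.

This is the usual equal-degree condition, under which counting links does not reveal the labels. It makes $M^\theta_{ab}=B^\theta_{ab}\pi_b$ a stochastic matrix.

**Assumption 2.** The function $h:(0,\infty)^2\to(0,\infty)$ is continuous, symmetric and nonincreasing in each argument. It satisfies $h(tx,ty)=h(x,y)/t$ for $t>0$, and $\int_0^1h(1,y)\,dy<\infty$.

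The expected average degree is then at most $2\int_0^1h(1,y)\,dy$ for all $n$. We put $c=h(1,1)$, so that $h(i,j)\ge c/j$ for $i\le j$.

**Example 2.1.** *Uniform attachment* is the case $h(x,y)=c/\max(x,y)$. The kernels $c\min(x,y)^{-\gamma}\max(x,y)^{\gamma-1}$, $0<\gamma<1$, are the standard independent-edge versions of preferential attachment.

Let $\hat g_{in}$ be a possibly randomized estimator of $g_i$ based on $G_n$. We call it *strongly consistent* if there are random permutations $\sigma_n$ of $[K]$ such that, almost surely, every node $i$ has $\hat g_{in}=\sigma_n(g_i)$ for all large $n$. We call it *uniformly strongly consistent* if
$$
\lim_{T\to\infty}\ \sup_{i\ge1}\ \mathbb P\big(\hat g_{in}\ne\sigma_n(g_i)\text{ for some }n\ge Ti\big)=0 .
$$
The second property implies the first. It adds that a node's waiting time is proportional to its arrival time. We measure accuracy on the first $m$ nodes by the correct classification proportion
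$$
\mathrm{CCP}_n(m)=\max_\sigma\frac1m\sum_{i\le m}\mathbf 1\{\hat g_{in}=\sigma(g_i)\}.
$$

### 2.2 Identification of the communities

The neighborhood of node $\lfloor xn\rfloor$ in $G_n$ converges to the following tree. Each node has a time stamp in $(0,1]$ and a label. The root has stamp $x$ and a label drawn from $\pi$. A node with stamp $z$ and label $a$ has children whose stamps form a Poisson process of intensity $h(z,y)\,dy$ on $(0,1]$. Their labels are drawn independently from $M^\theta(a,\cdot)$.

Let $p^R$ be the posterior of the root label given the stamped tree and all labels at depth at least $R$. It is a reverse martingale, so it has a limit $p$. Let $W^\theta_x$ be the channel from the root label to $p$, and put
$$
q_\theta(x)=\mathbb E\max_ap_a,\qquad \bar q(\theta)=\int_0^1q_\theta(x)\,dx .
$$
We call $\theta$ *separating* if the rows of $W_1^\theta$ are pairwise distinct. Equivalently, for any two root labels, the laws of the depth-$R$ observations stay apart in total variation as $R\to\infty$. Define
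$$
\theta_*=\inf\{\theta\in(0,1):\theta\text{ is separating}\},\qquad\inf\emptyset=1 .
$$

**Lemma 2.1.** Suppose Assumptions 1 and 2 hold.

1. If $x\le x'$ and $\theta\ge\theta'$, then $W^\theta_x\succeq W^{\theta'}_{x'}$. Hence every $\theta>\theta_*$ is separating, and $\bar q$ is nondecreasing.
2. If $\theta$ is not separating, then $q_\theta(x)\le1-\min_a\pi_a$ for all $x$.
3. If $\theta$ is separating, then $B$ has distinct rows, and the support of $p$ at $x=1$ contains every vertex of the simplex. Moreover, for each $\eta>0$ we have $W_x^\theta\succeq_\eta I$ for all small $x$.

As in the static model, the tree limits what any estimator can do.

**Theorem 2.1.** Suppose Assumptions 1 and 2 hold. For every estimator and every $\delta\in(0,1]$,
$$
\limsup_n\ \mathbb E\,\mathrm{CCP}_n(\lfloor\delta n\rfloor)\le\frac1\delta\int_0^\delta q_\theta(x)\,dx .
$$
If $\theta$ is not separating, then no estimator is uniformly strongly consistent.

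### 2.3 The estimator

The estimator passes messages from a finite alphabet $\mathcal Y$ inside a moving window. For $r>1$, let $n_s=\lfloor r^s\rfloor$ and call $\mathcal C_s=\{n_{s-1}+1,\dots,n_s\}$ the $s$-th *cohort*. The *window* at stage $s$ consists of the cohorts $\mathcal C_{s-l}$ with *lag* $0\le l<L$.

A *profile* is a tuple $V=(V_0,\dots,V_{L-1})$ of channels from $[K]$ to $\mathcal Y$. It describes the messages sent at each lag. Let $S_l[V]$ be the channel that, on input $a$, outputs independent counts
$$
N(j,y)\sim\mathrm{Poisson}\big(w_{lj}\,(M^\theta V_{j-1})(a,y)\big),\qquad w_{lj}=h(r^{-l},r^{-j})(r^{-j}-r^{-j-1}),
$$
for $j\in[L]$ and $y\in\mathcal Y$. It describes the messages received at lag $l$ one stage later. Put $\bar S[V]=\sum_a\pi_aS_0[V](a,\cdot)$.

A *rule* is a Markov kernel from count vectors to $\mathcal Y$ that has rational entries and is constant outside a finite set. The next lemma supplies the tuning constants, none of which depends on $n$.

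**Lemma 2.2.** Suppose Assumptions 1 and 2 hold, $\theta_*<\theta'<\theta$ and $0<\varepsilon<1$. There exist

* $r\in(1,1+\varepsilon]$, an integer $L\ge2$ with $r^{-L}\le\varepsilon$, an alphabet $\mathcal Y$ and a profile $V$,
* constants $\beta,\tau>0$ and $0<\xi\le\min(\tau,\varepsilon,\beta/4)$,
* a finite subset $\mathcal N$ of $\mathcal B=\{V':\|V'-V\|\le\beta\}$, and rules $Q_l^{V''}$ for $V''\in\mathcal N$ and $0\le l<L$,

with the following properties.

1. $S_l[V]\succeq_\varepsilon W^{\theta'}_{r^{-l-2}}$ for all $l$, and $S_l[V]\succeq_\varepsilon I$ for $l\ge L-2$.
2. If any profile $V'$ has $\|\bar S[V']-\bar S[V]\|\le3\tau$, then some permutation $\sigma$ preserving $\pi$ satisfies $\|S_l[V'](a,\cdot)-S_l[V](\sigma(a),\cdot)\|\le\varepsilon$ for all $a,l$.
3. If $V'\in\mathcal B$, then $\|\bar S[V']-\bar S[V]\|\le\tau$, and $\|\bar S[V']-\bar S[V'']\|\le\xi$ for some $V''\in\mathcal N$.
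4. If $V'\in\mathcal B$, $V''\in\mathcal N$ and $\|\bar S[V']-\bar S[V'']\|\le3\xi$, then $\|S_l[V']Q_l^{V''}-V_l\|\le\beta/2$ for all $l$.

Fix $\alpha\in(0,1)$. At time $n$, let $k$ be the largest integer with $n_k\le n$, and let $k_0=k_0(k)$ be the largest integer with $|\mathcal Y|^{n_{k_0}}\le k$. The auxiliary random variables below are drawn once and used for all $n$. Whenever a step is undefined, the output is arbitrary.

**Step 1 (thinning).** Call a link between $u\in\mathcal C_s$ and $v\in\mathcal C_t$ *short* if $|s-t|\le L$, and *long* otherwise. Keep each short link independently with probability $h(r^s,r^t)/h(u,v)$. Write $u\sim v$ for a kept link.

**Step 2 (runs).** A *seed* assigns a symbol $y_v^{k_0}\in\mathcal Y$ to each node in the window at stage $k_0$. There are at most $k$ seeds. For each seed, set $y^{k_0}_{v\to w}=y_v^{k_0}$ for all $w$, and do the following for $s=k_0+1,\dots,k$.

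* For each $v$ in the window at stage $s$, form
$$
N_v^s(j,y)=\#\{u\in\mathcal C_{s-j}:u\sim v,\ y^{s-1}_{u\to v}=y\},\qquad j\in[L],\ y\in\mathcal Y .
$$
Let $N^s_{v\to w}$ be the same vector with $u=w$ left out.
* Let $\bar S^s$ be the empirical law of $N_v^s$ over $v\in\mathcal C_s$. Choose $V''\in\mathcal N$ minimizing $\|\bar S^s-\bar S[V'']\|$, and put $Q_l^s=Q_l^{V''}$.
* For $v\in\mathcal C_{s-l}$, generate $y_v^s$ from $Q_l^s(N_v^s,\cdot)$ as a function of $N_v^s$ and an independent uniform variable $U_v^s$. Obtain $y^s_{v\to w}$ by applying the same function to $N^s_{v\to w}$ and $U_v^s$.

**Step 3 (selection).** Keep the run that minimizes $\max_{\alpha k\le s\le k}\|\bar S^s-\bar S[V]\|$. At each of its stages $s\in[\alpha k,k]$, label $v\in\mathcal C_{s-l}$ by applying to $N_v^s$ the Bayes classifier for $S_l[V]$ with prior $\pi$.

**Step 4 (alignment).** Successively rename the labels of stage $s+1$ to agree best with those of stage $s$ on $\mathcal C_{s-L+2}$. Let $\tilde g_v$ be the last label given to $v$. Put $\hat B_{ab}=\sum A_{uv}/\sum h(u,v)$, where both sums run over $u\in\mathcal C_{k-2L}$ and $v\in\mathcal C_{k-L+1}$ with $(\tilde g_u,\tilde g_v)=(a,b)$. Rename all labels once more, by the $\pi$-preserving permutation that brings $\hat B$ closest to $B^\theta$.

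**Step 5 (voting).** For $i$ in the window at stage $k$, output $\hat g_{in}=\tilde g_i$. For an older node $i\in\mathcal C_t$, output
$$
\hat g_{in}=\arg\max_a\sum_{j\in F_i}A_{ij}\log B^\theta_{a\tilde g_j},
$$
where $F_i$ is the union of the $\mathcal C_s$ with $\max(\alpha k,t+L+1)\le s\le k-L+1$. Label the nodes $i>n_k$ arbitrarily.

Only messages along links need to be stored, so the work at a stage is linear in the number of nodes and links involved. These numbers grow geometrically. With unit-cost arithmetic and evaluation of $h$, one run takes expected time $O(n)$, and the whole procedure takes expected time $O(n\log n)$.

### 2.4 Strong consistency and optimality

Define
$$
J=\min_{a\ne b}\max_{0\le t\le1}\Big\{1-\sum_l\pi_l(B^\theta_{al})^{1-t}(B^\theta_{bl})^t\Big\},\qquad\alpha_*=\frac{cJ}{1+cJ}.
$$
Here $J$ is the Chernoff–Hellinger divergence of Abbe and Sandon (2015). It is positive when $\theta$ is separating.

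**Theorem 2.2.** Suppose Assumptions 1 and 2 hold and $\theta>\theta_*$. Let $0<\alpha<\alpha_*$ and $\varepsilon_0>0$. For suitable $\theta'$ and $\varepsilon$, the estimator of Section 2.3 has the following properties.

1. It is uniformly strongly consistent.
2. Almost surely, for all sufficiently large $n$,
$$
\sup_{1\le i\le n^\alpha}\mathbf 1\{\hat g_{in}\ne\sigma_n(g_i)\}=0 .
$$
3. Almost surely, $\liminf_n\mathrm{CCP}_n(n)\ge\bar q(\theta-)-\varepsilon_0$, where $\bar q(\theta-)$ is the left limit.

A monotone function has at most countably many jumps, so Theorems 2.1 and 2.2 give the following.

**Corollary 2.1.** Suppose Assumptions 1 and 2 hold. Uniform strong consistency is impossible for $\theta<\theta_*$ and is achievable in expected time $O(n\log n)$ for $\theta>\theta_*$. For all but countably many $\theta>\theta_*$, the supremum of $\mathbb E\,\mathrm{CCP}_n(n)$ over all estimators converges to $\bar q(\theta)$. This value is attained, to any fixed tolerance, in expected time $O(n\log n)$.

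The corollary needs no symmetry among the communities, no large-degree condition, and no uniqueness or stability of a belief propagation fixed point.

## 3 Explicit thresholds and rates

### 3.1 The planted partition model

Let $\pi_a=1/K$ and $B=KI_K$. A child in the tree then copies its parent's label with probability $\theta$, and otherwise draws a uniform label. By symmetry, all pairs of labels separate together. Thus $\bar q(\theta)=1/K$ below the threshold, and no estimator beats random guessing there. Write $\theta_*(K)$ for the threshold and put
$$
\kappa=\int_0^\infty h(1,y)y^{-1/2}\,dy .
$$
This is the growth rate of the tree, so the KS bound is $\theta^2\kappa=1$. Uniform attachment has $\kappa=4c$.

**Theorem 3.1.** Suppose Assumption 2 holds and $1<\kappa\le\infty$. In the planted partition model, $\kappa^{-1}\le\theta_*(K)\le\kappa^{-1/2}$ for all $K$. Moreover,
$$
\theta_*(2)=\kappa^{-1/2},\qquad\lim_{K\to\infty}\theta_*(K)=\kappa^{-1}.
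$$
For $K=2$ and $\kappa<\infty$, the critical value itself is not separating.

**Example 3.1.** Take uniform attachment with $c=25$, and let $\theta=0.02$. Then $\theta^2\kappa=0.04$, far below the KS bound. Yet for every sufficiently large fixed $K$, the estimator is uniformly strongly consistent. By increasing $c$, the value of $\theta^2\kappa$ at which it succeeds can be made arbitrarily small.

### 3.2 The number of nodes classified without error

The exponent in Theorem 2.2 is sharp under uniform attachment. For two communities, the length of the initial segment that can be classified perfectly drops from a power of $n$ to $O(\log n)$ at the threshold.

**Theorem 3.2.** Suppose Assumptions 1 and 2 hold.

1. Under uniform attachment, if $\alpha_*<\alpha<1$, then $\mathbb P(\mathrm{CCP}_n(\lfloor n^\alpha\rfloor)=1)\to0$ for every estimator.
2. In the planted partition model with $K=2$ and $\theta^2\kappa<1$, there is a constant $C$ such that $\mathbb P(\mathrm{CCP}_n(\lceil C\log n\rceil)=1)\to0$ for every estimator.

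**Example 3.2.** Take two equally likely communities. Node $j$ links to an earlier node with probability $\min(1,a/j)$ within communities and $\min(1,b/j)$ across them, where $a>b>0$. Uniform strong consistency is possible if and only if
$$
2(a-b)^2>a+b,\qquad\text{and then}\qquad\alpha_*=\frac{(\sqrt a-\sqrt b)^2}{2+(\sqrt a-\sqrt b)^2}.
$$
Su, Wang and Zhang (2020, Example 3.2) give the static model with probabilities $4/n$ and $2/n$ as a case their theory of regularization cannot handle. No estimator beats random guessing there, even if both probabilities are doubled (Mossel, Neeman and Sly, 2015). The growing model with $(a,b)=(4,2)$ has the same average degree as the doubled static model. It admits a uniformly strongly consistent estimator, with $\alpha_*\approx0.146$.

## 4 Proof strategy

The homogeneity of $h$ makes the windows at all stages statistically alike. It therefore suffices to find a good profile of messages once and to keep it as the window moves. We find it by exhaustive search while the network has $O(\log\log n)$ nodes. This is useless in the static model, where the first $o(n)$ nodes span a graph of vanishing average degree. Keeping the profile takes three arguments.

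**Independence.** A message depends on a long history with many cycles. However, each node stays in the window for only $L$ stages. Once the finitely many choices of rules during those stages are fixed, its links have affected only a bounded neighborhood. The messages it receives are therefore close to a Poisson sample from the current empirical profile, whatever happened earlier (Lemma C.2).

**Absorbing errors.** Truncation, quantization and sampling cause errors at every stage. Lemma C.1 shows that an *approximate* copy of a tree channel can be converted *exactly* into a slightly noisier copy. The gap between $\theta$ and $\theta'$ pays for this noise, so every profile near $V$ can be returned to $V$ in one stage. The conversion depends on the current profile, which involves the unknown labels. The part of it that matters is identified by the observed Poisson mixture $\bar S^s$. The same identification certifies the run selected in Step 3.

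**Exact classification.** The runs use only short links. The long links of an old node are thus independent of the preliminary labels, given the true ones. Node $i$ has at least $c\log(n/i)-O(1)$ such links in expectation, and a Chernoff bound completes the proof.

## 5 Conclusion

In a growing SBM with bounded average degree, reconstruction on the tree, uniform strong consistency and efficient uniform strong consistency have the same threshold. Above it, a nearly linear-time algorithm approaches the optimal accuracy at all but countably many signal strengths.

Several questions remain. Our converse concerns uniform strong consistency, and we have not excluded that fixed nodes are learned extremely slowly below $\theta_*$. We do not treat the critical point for general $B$, or optimal accuracy when only some pairs of communities separate. The estimator uses the parameters and the order of arrival. Its constants come from compactness arguments, so a practical version needs further work.

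## Appendix A. Proofs of the results in Section 2

For $0<\rho\le1$, put $E_\rho=\rho I+(1-\rho)\iota\pi^T$. Then
$$
E_\rho E_{\rho'}=E_{\rho\rho'},\qquad M^\theta E_\rho=M^{\theta\rho},\qquad W\succeq E_\rho W. \tag{A.1}
$$
For the last relation, replace the output with probability $1-\rho$ by an independent draw from $\pi^TW$. Left multiplication by a stochastic matrix preserves $\succeq$.

Let $p_W$ be the posterior of the input of $W$ under the prior $\pi$. We use the theorem of Blackwell (1953): $W\succeq W'$ if and only if $\mathbb Ef(p_W)\ge\mathbb Ef(p_{W'})$ for every continuous convex $f$ on the simplex.

For an integrable $\nu\ge0$ on $(0,1]$, let $\Pi^\theta[\nu]$ be the channel that, on input $a$, outputs a Poisson process with intensity $\nu(y)\,dy\,(M^\theta W_y^\theta)(a,dz)$. By thinning, it is monotone in $\nu$ for the order $\succeq$. Also $\|\Pi^\theta[\nu]-\Pi^\theta[\nu']\|\le\int|\nu-\nu'|$.

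**Proof of Lemma 2.1.** Let $p^R(u)$ be the posterior computed in the subtree of a child $u$ of the root. Bayes' rule gives
$$
p_a^{R+1}\propto\pi_a\prod_u\sum_bB^\theta_{ab}p_b^R(u).
$$
The entries of $B^\theta$ are positive, so this passes to the limit. Hence $p$ is a function of the children's stamps and limits $p(u)$. These are measurable with respect to the tail $\sigma$-field, given which $p$ is the posterior. So $p$ is sufficient for them, and
$$
W_x^\theta\succeq\Pi^\theta[h(x,\cdot)]\succeq W_x^\theta. \tag{A.2}
$$

(1) Monotonicity in $x$ follows from (A.2). For monotonicity in $\theta$, let $W_y^{\theta,R}$ be the depth-$R$ channel, with $W_y^{\theta,0}=I$. If $W_y^{\theta,R}\succeq W_y^{\theta',R}$ for all $y$, then (A.1) gives
$$
M^\theta W_y^{\theta,R}\succeq M^\theta E_{\theta'/\theta}W_y^{\theta',R}=M^{\theta'}W_y^{\theta',R}.
$$
Applying this to each child proves the comparison at depth $R+1$. Blackwell's criterion carries it to the limit.

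(2) By (A.2), rows $a$ and $b$ of $W_x^\theta$ agree if and only if rows $a$ and $b$ of $M^\theta W_y^\theta$ agree for almost every $y$. This condition does not involve $x$. When it holds, every classifier errs with probability at least $\min(\pi_a,\pi_b)$.

(3) At $x=1$, the channel that reports the stamp and limit of a single child has distinct rows, by the preceding paragraph. In particular, $M^\theta$ has distinct rows. The number of children is independent of the root label and takes every value with positive probability. Given this number, the children are independent and identically distributed, so the posterior concentrates on the root label as the number grows. This proves the claim about the support.

If $\sum_at_aW_1^\theta(a,\cdot)=0$, then $\sum_at_ap_a/\pi_a=0$ almost surely, and the claim about the support gives $t=0$. The rows of $W_1^\theta$ are thus linearly independent, so $M^\theta W_1^\theta$ has distinct rows. By (A.2) and part 1, $W_x^\theta$ can simulate a Poisson number of draws from $M^\theta W_1^\theta$, with mean $\int_0^1h(x,y)\,dy\ge c\log(1/x)$. These identify the input with probability tending to one as $x\to0$. ∎

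**Proof of Theorem 2.1.** We adapt the argument of Mossel, Neeman and Sly (2015). Fix $R$, and let $v$ be uniform on the first $\lfloor\delta n\rfloor$ nodes. For fixed $\delta'>0$, uniformly over $u\in[\delta'n,n]$,
$$
\sum_{w\le n}h(u,w)=O(1),\qquad\max_wh(u,w)=h(u,1)\le\int_0^{1/u}h(1,y)\,dy\to0. \tag{A.3}
$$
Explore the ball of radius $R$ around $v$ breadth first, giving node $u$ the stamp $u/n$. By Poisson approximation, the labeled ball converges in law to the first $R$ generations of the tree, with $x$ uniform on $(0,\delta]$. In particular its size is tight. The limiting probability that it contains a node below $\delta'n$ tends to zero with $\delta'$.

Condition on $G_n$ and on all labels at distance at least $R$ from $v$. When the ball is a tree, the posterior weight of a labeling $z$ of its inner nodes is the tree weight times a factor from the absent links. By (A.3), the logarithm of that factor is
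$$
-\sum_{u\text{ inner}}\ \sum_{w\le n}h(u,w)B^\theta_{z_ug_w}+o_P(1).
$$
By Assumption 1 and (A.3), the sum $\sum_wh(u,w)(B^\theta_{ag_w}-1)$ has mean zero and variance $o(1)$, for each $a$. It is therefore $o(1)$ for all but $o_P(n)$ of the nodes $u\ge\delta'n$. Given the labels, a particular node is reached from $v$ within $R$ steps through nodes above $\delta'n$ with probability $O(1/n)$. So the ball avoids the exceptional nodes with high probability, and the extra factor is asymptotically independent of $z$. The posterior of $g_v$ thus converges in law to $p^R$.

To handle the permutation, sample $\lceil\log n\rceil$ nodes uniformly from the first $\lfloor\delta n\rfloor$. Rename the estimated labels by the permutation that is best on this sample. By Hoeffding's inequality, this loses $o(1)$ in expected accuracy. The sample misses the ball with probability $1-o(1)$. Hence the limit superior in the theorem is at most $\mathbb E\max_ap_a^R$, with $x$ uniform on $(0,\delta]$. Let $R\to\infty$.

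Uniform strong consistency would force $\liminf_n\mathbb E\,\mathrm{CCP}_n(\lfloor\delta n\rfloor)\to1$ as $\delta\to0$. The last claim follows from Lemma 2.1(2). ∎

**Proof of Lemma 2.2.** Write $W_x=W_x^{\theta'}$ and $\rho=(\theta'/\theta)^{1/2}$. By Lemma 2.1 and Lemma C.1, there is $\eta\in(0,\varepsilon]$ such that, for every $x\in(0,1]$ and every channel $W'$,
$$
W'\succeq_\eta W_x\quad\Longrightarrow\quad W'\succeq E_\rho W_x. \tag{A.4}
$$

*The grid.* Choose $x_*\in(0,1)$ with $W_{x_*}\succeq_{\eta/4}I$. Choose $r\in(1,1+\varepsilon]$ close to one, and let $l_0$ be the least integer with $r^{-l_0}\le x_*$. Then choose $L\ge l_0+2$ with $r^{-L}\le\varepsilon$. We can make these choices so that
$$
(1-r^{-2})\int_0^1h(x_*/8,y)\,dy+\int_{(0,r^{-L-1}]\cup(r^{-1},1]}h(x_*/8,y)\,dy\le\eta/4 .
$$
Put $x_l=r^{-l-2}$. Let $\nu_l(y)=h(r^{-l},r^{-j})$ for $y\in(r^{-j-1},r^{-j}]$, $j\in[L]$, and let $\nu_l=0$ elsewhere. On its support, $\nu_l\le h(x_l,\cdot)\le r^2\nu_l$. For $l\le l_0$ we have $x_l\ge x_*/8$, and therefore
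$$
\int_0^1|\nu_l(y)-h(x_l,y)|\,dy\le\eta/4. \tag{A.5}
$$

*The profile.* Partition the simplex into finitely many cells of $\ell^1$-diameter at most $\eta\min_a\pi_a$, and let $\mathcal Y$ index the cells. Let $\widetilde W_l$ report the cell containing the output of $W_{x_l}$. Redrawing the output from its marginal law within the reported cell shows that $\widetilde W_l\succeq_\eta W_{x_l}$. Set $V_l=E_\rho\widetilde W_l$. By (A.4),
$$
E_\rho W_{x_l}\succeq V_l\succeq E_{\rho^2}W_{x_l}. \tag{A.6}
$$
For $y\in(r^{-j-1},r^{-j}]$ we have $y\ge x_{j-1}$, so $M^\theta V_{j-1}\succeq M^\theta E_{\rho^2}W_y=M^{\theta'}W_y$. Give each message counted in $N(j,\cdot)$ a uniform stamp $y$ in this interval, and degrade it accordingly. This shows that $S_l[V]\succeq\Pi^{\theta'}[\nu_l]$.

For $l\le l_0$, (A.2) and (A.5) now give $S_l[V]\succeq_{\eta/4}W_{x_l}$. For $l\ge l_0$, thinning gives
$$
S_l[V]\succeq S_{l_0}[V]\succeq_{\eta/4}W_{x_{l_0}}\succeq_{\eta/4}I\succeq W_{x_l}.
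$$
This proves property 1, with $\eta/2$ in place of $\varepsilon$.

Put $\Lambda=2\max_l\sum_jw_{lj}$, so that $\|S_l[V']-S_l[V]\|\le\Lambda\|V'-V\|$. By (A.4) and (A.6),
$$
\|V'-V\|\le\eta/(2\Lambda)\quad\Longrightarrow\quad S_l[V']\succeq E_\rho W_{x_l}\succeq V_l\quad\text{for all }l. \tag{A.7}
$$

*Identification.* Let $m_a(V')=\big((M^\theta V'_{j-1})(a,y)\big)_{j,y}$. Row $a$ of each $S_l[V']$ is a continuous function of $m_a(V')$. The vectors $m_a(V)$ are distinct, because $S_0[V]$ dominates $E_\rho W_{x_0}$, which has distinct rows. Products of Poisson laws with distinct mean vectors are linearly independent, since their generating functions are distinct exponentials. Hence $\bar S[V']$ determines the measure $\sum_a\pi_a\delta_{m_a(V')}$.

In particular, $\bar S[V']=\bar S[V]$ implies $m_a(V')=m_{\sigma(a)}(V)$ for a permutation $\sigma$ preserving $\pi$. The set of all profiles is compact, so property 2 holds for some $\tau>0$.

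Choose $\beta\le\min(\eta/2,\tau)/\Lambda$ so small that $m_a(V')\ne m_b(V'')$ whenever $a\ne b$ and $V',V''\in\mathcal B$. On $\mathcal B$, equality of the mixtures then forces $m_a(V')=m_a(V'')$ for all $a$. By compactness, there is a positive $\xi\le\min(\tau,\varepsilon,\beta/4)$ such that, on $\mathcal B$,
$$
\|\bar S[V']-\bar S[V'']\|\le3\xi\quad\Longrightarrow\quad\max_l\|S_l[V']-S_l[V'']\|\le\beta/4 .
$$
A finite $\xi/\Lambda$-net $\mathcal N$ of $\mathcal B$ gives property 3. For $V''\in\mathcal N$, (A.7) provides a kernel taking $S_l[V'']$ to $V_l$. Approximate it by a rule with $\|S_l[V'']Q_l^{V''}-V_l\|\le\beta/4$. Property 4 follows from the triangle inequality. ∎

To prove Theorem 2.2 we need some terms. Call the cohort $\mathcal C_s$ *balanced* if each label frequency in it is within $r^{-s/3}$ of $\pi_a$. By Hoeffding's inequality, this fails with probability $O(r^{-s})$.

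For a run, let $\hat V_l^s(a,\cdot)$ and $\hat S_l^s(a,\cdot)$ be the empirical laws of $y_v^s$ and $N_v^s$ over $\{v\in\mathcal C_{s-l}:g_v=a\}$. Call stage $s$ *regular* if, for all $l$,
$$
\|\hat S_l^s-S_l[\hat V^{s-1}]\|\le\xi,\qquad\|\bar S^s-\bar S[\hat V^{s-1}]\|\le\xi,\qquad\|\hat V_l^s-\hat S_l^sQ_l^s\|\le\xi. \tag{A.8}
$$

**Proof of Theorem 2.2.** Choose $\theta'\in(\theta_*,\theta)$ with $\bar q(\theta')\ge\bar q(\theta-)-\varepsilon_0/2$. Take $\varepsilon\le\varepsilon_0/12$, small in terms of $\pi$, $B^\theta$, $c$ and $\alpha$ as required below. Throughout, $k$ is large.

*Step 1: one run stays in $\mathcal B$.* If the cohorts in the window at stage $k_0$ are balanced, then rounding gives a seed with $\hat V^{k_0}\in\mathcal B$ that is a function of the labels alone. Call the run from this seed the *oracle run*, and continue it through all later stages. Up to stage $k$, it is one of the runs that the algorithm performs.

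Suppose that $\hat V^{s-1}\in\mathcal B$ and stage $s$ is regular. By property 3 of Lemma 2.2, the chosen $V''$ satisfies $\|\bar S^s-\bar S[V'']\|\le2\xi$. Hence $\|\bar S[\hat V^{s-1}]-\bar S[V'']\|\le3\xi$. Properties 3 and 4 and (A.8) yield
$$
\|\hat V^s-V\|\le2\xi+\beta/2\le\beta,\qquad\|\bar S^s-\bar S[V]\|\le\xi+\tau\le2\tau. \tag{A.9}
$$
By induction, (A.9) holds for the oracle run as long as its stages are regular.

Let $\Omega_k$ be the event that all cohorts $\mathcal C_s$ with $s>k_0-L$ are balanced, all stages of the oracle run are regular, and all stages $s\in[\alpha k,k]$ of every run are regular. The first two conditions depend on $k$ only through $k_0$. There are at most $k$ runs, so Lemma C.2 gives
$$
\mathbb P\Big(\bigcup_{k\ge k_1}\Omega_k^c\Big)\le C\sum_{t\ge k_0(k_1)}r^{-t/2}+C\sum_{k\ge k_1}kr^{-\alpha k/2}\longrightarrow0\quad(k_1\to\infty). \tag{A.10}
$$

*Step 2: the selected run is accurate.* Work on $\Omega_k$. By (A.9), the selected run has $\|\bar S^s-\bar S[V]\|\le2\tau$ for all $s\in[\alpha k,k]$. These stages are regular, so $\|\bar S[\hat V^{s-1}]-\bar S[V]\|\le3\tau$. Property 2 and (A.8) give $\pi$-preserving permutations $\sigma^{(s)}$ with
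$$
\|\hat S_l^s(a,\cdot)-S_l[V](\sigma^{(s)}(a),\cdot)\|\le2\varepsilon\quad\text{for all }a,l .
$$
By property 1 and balance, the fraction of $v\in\mathcal C_{s-l}$ that receive the label $\sigma^{(s)}(g_v)$ at stage $s$ is at least
$$
q_{\theta'}(r^{-l-2})-4\varepsilon\ \text{ for every }l,\qquad\text{and at least }1-4\varepsilon\ \text{ for }l\ge L-2. \tag{A.11}
$$
The cohort used to align stages $s$ and $s+1$ has lags $L-2$ and $L-1$ at these stages. The correct renaming leaves a disagreement of at most $8\varepsilon$, and any other leaves at least $2\min_a\pi_a-8\varepsilon-o(1)$. For small $\varepsilon$, alignment therefore makes all the $\sigma^{(s)}$ equal to one permutation $\sigma$.

Since $q_{\theta'}$ is nonincreasing, (A.11) implies
$$
\mathrm{CCP}_n(n)\ge\frac1r\int_{r^{-L}}^1q_{\theta'}(x)\,dx-4\varepsilon-o(1)\ge\bar q(\theta')-6\varepsilon-o(1).
$$
Together with (A.10), this proves part 3.

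*Step 3: the vote.* Condition on the labels, the short links and the auxiliary variables. These determine $\Omega_k$, and they determine $\tilde g$ up to the last renaming. The long links keep their independent Bernoulli laws.

On $\Omega_k$, (A.11) and Chebyshev's inequality give $|\hat B_{\sigma(a)\sigma(b)}-B^\theta_{ab}|\le C_0\varepsilon$ for all $a,b$, except with probability $O(r^{-k})$. Here and below, $C_0$ depends only on $\pi$ and $B^\theta$. For small $\varepsilon$, the last renaming then turns $\sigma$ into a permutation $\sigma_n$ that preserves both $\pi$ and $B^\theta$. Let $\Omega_k'\subset\Omega_k$ be the event that this happens. Then (A.10) also holds for $\Omega_k'$. Outside $\Omega_k'$, define $\sigma_n$ arbitrarily.

By a union bound over at most $K!$ renamings, we may treat the renaming as fixed, and by symmetry we may take $\sigma_n$ to be the identity. Let $g_i=a$ and $b\ne a$, and let $t$ attain the maximum for this pair in the definition of $J$. The conditional probability that $b$ scores at least as high as $a$ is at most
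$$
\exp\Big\{\sum_{j\in F_i}h(i,j)B^\theta_{ag_j}\Big[\big(B^\theta_{b\tilde g_j}/B^\theta_{a\tilde g_j}\big)^t-1\Big]\Big\}.
$$
Each cohort in $F_i$ is balanced and has at most a fraction $4\varepsilon$ of wrong labels. Within it, $h(i,j)$ varies by a factor of at most $r\le1+\varepsilon$. The exponent is therefore at most $-J'\sum_{j\in F_i}h(i,j)$, where $J'=J-C_0\varepsilon$. Take $\varepsilon$ so small that $\alpha<(1-\alpha)cJ'$. Since $h(i,j)\ge c/j$,
$$
\mathbb P\big(\Omega_k'\cap\{\hat g_{in}\ne\sigma_n(g_i)\}\big)\le C\big(\max(i,r^{\alpha k})/r^k\big)^{cJ'}. \tag{A.12}
$$
Enlarging $C$ covers the nodes $i>n_{k-L}$ and those with $F_i=\emptyset$.

*Step 4: conclusion.* The estimates for $i\le n_k$ depend on $n$ only through $k$. Sum (A.12) over all $k$ with $r^{k+1}\ge Ti$. The result is $O(T^{-(1-\alpha)cJ'})$, uniformly in $i$. With (A.10), this proves part 1.

The sum of (A.12) over $i\le r^{\alpha(k+1)}$ is $O(r^{k[\alpha-(1-\alpha)cJ']})$, which is summable in $k$. The Borel–Cantelli lemma and (A.10) prove part 2. ∎

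## Appendix B. Proofs of the results in Section 3

**Proof of Theorem 3.1.** Put $\mathcal Hu(x)=\int_0^1h(x,y)u(y)\,dy$.

*Lower bounds.* We first show that
$$
t\kappa\le1\quad\text{and}\quad0\le u\le1-e^{-t\mathcal Hu}\qquad\Longrightarrow\qquad u\equiv0. \tag{B.1}
$$
Otherwise $\mathcal Hu>0$ everywhere, so $u<t\mathcal Hu$. Homogeneity gives $\int_0^1h(x,y)x^{-1/2}dx\le\kappa y^{-1/2}$. Integrating against $x^{-1/2}$ yields $\int ux^{-1/2}<t\kappa\int ux^{-1/2}$, a contradiction.

Call the set of nodes joined to the root by copying steps the *copy cluster*. Its survival probability satisfies $u=1-e^{-\theta\mathcal Hu}$. If $\theta\kappa\le1$, the cluster is finite by (B.1), so the deep labels carry no information about the root. Hence $\theta_*(K)\ge\kappa^{-1}$.

For $K=2$ we use a recursion of the kind in Evans et al. (2000). Let $u(x)=\mathbb E(p_1-p_2)^2$. Two conditionally independent binary symmetric observations of a uniform sign, with correlations $s$ and $t$, leave an expected posterior variance of
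$$
\frac{(1-s^2)(1-t^2)}{1-s^2t^2}\ge(1-s^2)(1-t^2).
$$
A child with stamp $y$ supplies a mixture of such observations, with mean squared correlation $\theta^2u(y)$. Induction over the children, followed by averaging over the Poisson process, gives $u\le1-e^{-\theta^2\mathcal Hu}$. By (B.1), $\theta$ is not separating when $\theta^2\kappa\le1$.

*The bound $\theta_*(K)\le\kappa^{-1/2}$.* Let $\kappa_\delta$ be the top eigenvalue of the kernel $h$ on $L^2[\delta,1]$, with continuous positive eigenfunction $\psi$. The test function $x^{-1/2}$ gives
$$
\kappa_\delta\ge\frac1{\log(1/\delta)}\int_\delta^1\frac{dx}x\int_{\delta/x}^{1/x}h(1,y)y^{-1/2}dy\longrightarrow\kappa\quad(\delta\to0).
$$
Prune the tree by deleting all nodes with stamps below $\delta$, together with their descendants. Generation $R$ of the pruned tree has expected size $O(\kappa_\delta^R)$.

If $\theta^2\kappa>1$, choose $\delta$ with $\theta^2\kappa_\delta>1$. For $a\ne b$, consider the martingale of Kesten and Stigum (1966),
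$$
Z_R=(\theta\kappa_\delta)^{-R}\sum_{v\text{ at depth }R}\psi(x_v)\big(\mathbf 1\{g_v=a\}-\mathbf 1\{g_v=b\}\big),
$$
where $x_v$ is the stamp of $v$. Its increments have variances $O((\theta^2\kappa_\delta)^{-R})$, so it is bounded in $L^2$. Its mean is $\psi(1)$ given root label $a$, and $-\psi(1)$ given root label $b$. By the Cauchy–Schwarz inequality, the two laws of $Z_R$ stay apart in total variation. Thus $\theta$ is separating.

*The limit $K\to\infty$.* We adapt the argument of Mossel (2001). Let $\theta\kappa>1$, and choose $\delta$ with $\mu=\theta\kappa_\delta>1$. Work in the pruned tree. The sum of $\mu^{-R}\psi(x_v)$ over generation $R$ of the copy cluster is an $L^2$-bounded martingale. By the Paley–Zygmund inequality, there is $b_0>0$ such that this generation has at least $b_0\mu^R$ nodes with probability at least $2b_0$. This holds uniformly in $R$, $K$ and the root stamp. Fix $R$ so large that $\mathbb P(\mathrm{Bin}(\lceil b_0\mu^R\rceil,b_0)\ge2)\ge1/2$.

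Say that a node *supports $a$ at height $0$* if its label is $a$. It supports $a$ at height $t+1$ if at least two of its descendants $R$ generations below support $a$ at height $t$. Whether the root supports $a$ at height $t$ is determined by the tree and the labels at depth $tR$. By induction, a node with label $a$ supports $a$ at each height with probability at least $b_0$.

Let $e_t$ be the supremum, over stamps and over labels other than $a$, of the probability of supporting $a$ at height $t$. For such a node to support $a$, either the label $a$ is freshly drawn within $R$ generations, or two descendants with other labels support $a$. Hence
$$
e_0=0,\qquad e_{t+1}\le C/K+Ce_t^2,
$$
with $C$ independent of $K$. For $K\ge4C^2$ this gives $e_t\le2C/K$ for all $t$. Once also $2C/K<b_0$, the value $\theta$ is separating. ∎

**Proof of Theorem 3.2.** (1) Put $m=\lfloor n^\alpha\rfloor$. Generate the links as $A_{ij}=\mathbf 1\{U_{ij}\le h(i,j)B^\theta_{g_ig_j}\}$ with independent uniform $U_{ij}$. Let $\Gamma$ be the set of $i\in(m/2,m]$ such that $U_{ij}>h(i,j)\max_{a,b}B^\theta_{ab}$ for all $j\le m$, $j\ne i$. This set is independent of the labels. Each $i\in(m/2,m]$ belongs to it with probability bounded below, and these events have covariances $O(1/m)$. So $|\Gamma|\ge m/C$ with probability tending to one.

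Reveal $\Gamma$ and all labels outside it. The nodes of $\Gamma$ then pose independent classification problems, in which node $i$ is seen only through $(A_{ij})_{m<j\le n}$. Let $e$ be their common Bayes error.

Replacing these Bernoulli variables by Poisson variables with the same means changes $e$ by $O(1/m)$. In the Poisson problem, the total counts toward each community $l$ are sufficient. Given $g_i=a$, their means are $t_lB^\theta_{al}$, where
$$
t_l=\sum_{m<j\le n,\ g_j=l}c/j=\pi_lc\log(n/m)+o_P(1).
$$
With probability tending to one, this experiment can be simulated from $\lceil c\log(n/m)\rceil+1$ independent draws from $\bigotimes_l\mathrm{Poisson}(\pi_lB^\theta_{al})$. The smallest Chernoff information between two of these laws is $J$. By Chernoff (1952), the Bayes error from $N$ draws is $e^{-N(J+o(1))}$. Hence
$$
e\ge(m/n)^{cJ+o(1)}-O(1/m),
$$
and $me\to\infty$ because $\alpha>\alpha_*$. The conditional probability of classifying all of $\Gamma$ correctly, up to a permutation, is at most $K!(1-e)^{|\Gamma|}\to0$.

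(2) Write the labels as $\pm1$. Discard the links among the first $m_0$ nodes, for a large constant $m_0$. Guessing these links and the global sign costs only a constant factor in the probability of success. On the remaining pairs, $h(i,j)$ is uniformly small by (A.3).

Let $D$ be the symmetric $n\times n$ matrix with $D_{ij}=\theta^2h(i,j)/(1-h(i,j))$ on the remaining pairs, and zeros elsewhere, including the diagonal. Monotonicity gives $\sum_jh(i,j)j^{-1/2}\le\kappa i^{-1/2}$. By the Schur test, we can choose $m_0$ and $t>1$ so that the operator norm of $tD$ is bounded away from one, uniformly in $n$. Monotonicity also gives $h(1,y)\le\kappa/(2\sqrt y)$, so $\int_0^1h(1,y)^2dy<\infty$. Hence $\operatorname{tr}D^2=O(\log n)$.

Let $\mathbb Q$ be the law with independent links of probabilities $h(i,j)$ on the remaining pairs. For $z\in\{\pm1\}^m$, let $\mathcal L_z$ be the $\mathbb Q$-density of the measure $\mathbb P(\,\cdot\,,(g_1,\dots,g_m)=z)$. An estimator $\hat z$ succeeds with probability
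$$
\mathbb E_{\mathbb Q}\mathcal L_{\hat z}\le\Big(\sum_z\mathbb E_{\mathbb Q}\mathcal L_z^2\Big)^{1/2}.
$$
With $s$ uniform on $\{\pm1\}^n$, direct calculation and Hölder's inequality give
$$
\sum_z\mathbb E_{\mathbb Q}\mathcal L_z^2=\mathbb E\Big[\mathbf 1\{s_1=\dots=s_m=1\}\prod_{i<j}(1+D_{ij}s_is_j)\Big]\le2^{-m(1-1/t)}\big(\mathbb Ee^{ts^TDs/2}\big)^{1/t}.
$$
The entries of $D$ are nonnegative, so replacing $s$ by a standard Gaussian vector can only increase each term in the expansion of the last expectation. That expectation is thus at most $\det(I_n-tD)^{-1/2}$. Since $\operatorname{tr}D=0$, this is at most $\exp(C\operatorname{tr}D^2)=n^{O(1)}$. Taking $m$ to be a large multiple of $\log n$ completes the proof. ∎

## Appendix C. Technical lemmas

The first lemma turns approximate domination into exact domination.

**Lemma C.1.** Let $W_*$ be a channel such that the support of $p_{W_*}$ contains every vertex of the simplex. For each $\rho\in(0,1)$, there is $\eta>0$ such that
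$$
W'\succeq_\eta W\succeq W_*\quad\Longrightarrow\quad W'\succeq E_\rho W .
$$

**Proof.** Let $\Delta$ be the simplex, put $\Delta_t=t\Delta+(1-t)\pi$, and fix $\rho'\in(\rho,1)$. The set $\Delta_{\rho'}$ is compact and lies in the relative interior of $\Delta$. Choose $\zeta\in(0,1)$ so small that any $K$ points, one from each corner $O_a=\{p\in\Delta:p_a\ge1-\zeta\}$, have a convex hull containing $\Delta_{\rho'}$. Put
$$
\omega=\min_a\mathbb E\big((p_{W_*})_a-1+\zeta\big)_+>0 .
$$

After degrading $W'$, we may assume that $\|W'-W\|\le\eta$. The two joint laws of input and output are then within $\eta$ in total variation. The outputs can be coupled to agree with probability at least $1-\eta$. At a common output drawn from $\pi^TW$, the two posteriors differ by at most $4\eta$ in mean $\ell^1$ distance. So there is a coupling with
$$
\mathbb E|p_W-p_{W'}|_1\le6\eta .
$$
Take $\eta\le\omega/12$. Since $W\succeq W_*$, we get $\mathbb E((p_{W'})_a-1+\zeta)_+\ge\omega/2$. Thus $\mathbb P(p_{W'}\in O_a)\ge\omega/2$ for every $a$.

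Let $f$ be continuous and convex on $\Delta$. All posteriors have mean $\pi$, so we may subtract a supporting affine function and assume $f\ge0=f(\pi)$. Put $F=\max_{\Delta_{\rho'}}f$. Applying the choice of $\zeta$ to the minimizers of $f$ on the corners shows that $f\ge F$ on some $O_a$. Hence
$$
\mathbb Ef(p_{W'})\ge\omega F/2 .
$$
By convexity, $f$ is $C_1F$-Lipschitz on $\Delta_\rho$, with $C_1$ depending only on $\rho,\rho'$ and $\pi$. Convexity also gives $f(\rho p+(1-\rho)\pi)\le\rho f(p)$. The posterior of $E_\rho W$ has the law of $\rho p_W+(1-\rho)\pi$. Therefore
$$
\mathbb Ef(p_{E_\rho W})\le\mathbb Ef(\rho p_{W'}+(1-\rho)\pi)+6C_1\eta F\le\Big(\rho+\frac{12C_1\eta}\omega\Big)\mathbb Ef(p_{W'}).
$$
For small $\eta$, chosen independently of $f$, $W$ and $W'$, the factor is at most one. Blackwell's theorem completes the proof. ∎

The second lemma holds for every run, accurate or not.

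**Lemma C.2.** Consider a run started at a sufficiently large stage $k_0$, from a seed that is deterministic or a function of the labels. Each stage $s>k_0$ is regular with probability at least $1-Cr^{-s/2}$, where $C$ does not depend on $s$, $k_0$ or the seed.

**Proof.** Condition on the labels, and assume that $\mathcal C_{s-L},\dots,\mathcal C_s$ are balanced. Put $m=n_s$ and $s_0=\max(k_0,s-L)$.

*Freezing the rules.* The symbols and messages of stage $s_0$ do not depend on any link incident to the window at stage $s$. Indeed, they are either the seed or are computed from $G_{n_{s-L}}$. There are at most $|\mathcal N|^L$ possible sequences of rules for the stages $s_0+1,\dots,s-1$. Fix one, and consider the *frozen* run that uses it. The actual run agrees with one of the frozen runs up to the computation of the $N_v^s$. By a union bound, it suffices to prove the first inequality of (A.8) for a frozen run.

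*Locality.* Let $H$ be the graph of kept links among the cohorts used in stages $s_0+1,\dots,s$. These cohorts have indices in $[s-2L,s]$. So $H$ has at most $m$ nodes, and its links are independent with probabilities $O(1/m)$.

In the frozen run, $y_u^{s-1}$ is determined by the stage-$s_0$ data, the uniform variables, and the non-backtracking walks in $H$ of length at most $L$ from $u$. The message $y_{u\to v}^{s-1}$ is the same function of those walks that do not start with the link $uv$.

Fix $l$, $a$, and two distinct nodes $v,v'\in\mathcal C_{s-l}$ with label $a$. Delete all links at $v$ and $v'$, and repeat the frozen run. This does not change the stage-$s_0$ data. Let $y_u^-$ and $\hat V^-$ be the resulting symbols and empirical profile at stage $s-1$. Only nodes within distance $L$ of $\{v,v'\}$ in $H$ are affected. Their expected number is bounded, so
$$
\mathbb E\|\hat V^{s-1}-\hat V^-\|=O(1/m). \tag{C.1}
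$$
Define $N_v^-$ and $N_{v'}^-$ by counting the original neighbors $u\notin\{v,v'\}$ according to their cohort and their symbol $y_u^-$. Except with probability $O(1/m)$, the balls of radius $L+1$ around $v$ and $v'$ in $H$ are disjoint trees. In that case no walk that determines a message into $v$ or $v'$ meets $\{v,v'\}$, and so
$$
N_v^s=N_v^-,\qquad N_{v'}^s=N_{v'}^-. \tag{C.2}
$$

*Second moment.* Condition on everything except the kept links at $v$ and $v'$. Then $N_v^-$ and $N_{v'}^-$ are independent. The coordinates of each are independent sums of Bernoulli variables with probabilities $O(1/m)$. By thinning and balance, the mean of $N_v^-(j,y)$ is
$$
h(r^{s-l},r^{s-j})\sum_{u\in\mathcal C_{s-j}\setminus\{v,v'\}}B^\theta_{ag_u}\mathbf 1\{y_u^-=y\}=w_{lj}(M^\theta\hat V^-_{j-1})(a,y)+O(m^{-1/3}).
$$
By Poisson approximation, each vector has a conditional law within $O(m^{-1/3})$ of $S_l[\hat V^-](a,\cdot)$.

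For a fixed count vector $z$, put $X_v=\mathbf 1\{N_v^s=z\}-S_l[\hat V^{s-1}](a,z)$. By (C.1), (C.2) and the conditional independence just shown,
$$
\mathbb EX_vX_{v'}=O(m^{-2/3}).
$$
The average of $X_v$ over $\{v\in\mathcal C_{s-l}:g_v=a\}$ therefore has second moment $O(m^{-2/3})$. The laws $S_l[V'](a,\cdot)$ are tight uniformly in $V'$, so only finitely many $z$ need be considered. Chebyshev's inequality gives the first bound in (A.8), even with $\xi/2$ in place of $\xi$, except with probability $O(m^{-2/3})$.

The second bound in (A.8) follows from the first and the balance of $\mathcal C_s$. For the third, return to the actual run and condition on the count vectors and rules of stage $s$. The symbols $y_v^s$ are then independent with laws $Q_l^s(N_v^s,\cdot)$. Chebyshev's inequality bounds the failure probability by $O(1/m)$. ∎

## References

Abbe, E. (2018). Community detection and stochastic block models: recent developments. *J. Mach. Learn. Res.* 18(177).

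Abbe, E., Bandeira, A. S., Hall, G. (2016). Exact recovery in the stochastic block model. *IEEE Trans. Inform. Theory* 62.

Abbe, E., Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*.

Abbe, E., Sandon, C. (2018). Proof of the achievability conjectures for the general stochastic block model. *Comm. Pure Appl. Math.* 71.

Banks, J., Moore, C., Neeman, J., Netrapalli, P. (2016). Information-theoretic thresholds for community detection in sparse networks. *COLT*.

Ben-Hamou, A., Velona, V. (2025). Inference in balanced community modulated recursive trees. *Bernoulli* 31.

Bickel, P. J., Chen, A. (2009). A nonparametric view of network models and Newman–Girvan and other modularities. *Proc. Natl. Acad. Sci.* 106.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24.

Bollobás, B., Janson, S., Riordan, O. (2007). The phase transition in inhomogeneous random graphs. *Random Structures Algorithms* 31.

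Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23.

Decelle, A., Krzakala, F., Moore, C., Zdeborová, L. (2011). Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E* 84.

Dong, D., McKenzie, T. (2026). Bethe Hessian recovery through the Kesten–Stigum regime. arXiv:2610.41802.

Durrett, R., Kesten, H. (1990). The critical parameter for connectedness of some random graphs. In *A Tribute to Paul Erdős*. Cambridge University Press.

Evans, W., Kenyon, C., Peres, Y., Schulman, L. J. (2000). Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10.

Gu, Y., Polyanskiy, Y. (2023). Uniqueness of BP fixed point for the Potts model and applications to community detection. *COLT*.

Hajek, B., Sankagiri, S. (2019). Community recovery in a preferential attachment graph. *IEEE Trans. Inform. Theory* 65.

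Kesten, H., Stigum, B. P. (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.* 37.

Krzakala, F., Mézard, M., Sausset, F., Sun, Y., Zdeborová, L. (2012). Statistical-physics-based reconstruction in compressed sensing. *Phys. Rev. X* 2.

Kudekar, S., Richardson, T., Urbanke, R. (2011). Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. *IEEE Trans. Inform. Theory* 57.

Massoulié, L. (2014). Community detection thresholds and the weak Ramanujan property. *STOC*.

Mossel, E. (2001). Reconstruction on trees: beating the second eigenvalue. *Ann. Appl. Probab.* 11.

Mossel, E., Neeman, J., Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162.

Mossel, E., Neeman, J., Sly, A. (2016). Belief propagation, robust reconstruction and optimal recovery of block models. *Ann. Appl. Probab.* 26.

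Mossel, E., Neeman, J., Sly, A. (2018). A proof of the block model threshold conjecture. *Combinatorica* 38.

Shepp, L. A. (1989). Connectedness of certain random graphs. *Israel J. Math.* 67.

Su, L., Wang, W., Zhang, Y. (2020). Strong consistency of spectral clustering for stochastic block models. *IEEE Trans. Inform. Theory* 66. arXiv:1710.06191.

Wang, J., Xu, M. (2026). Community detection on a randomly growing network. arXiv:2606.07447.

Yu, Q., Polyanskiy, Y. (2023). Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. *IEEE Trans. Inform. Theory*.
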